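# Counting pairs is not enough: lower bounds on the bias of adjusted Rand indices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multinomial model, Sundqvist, Chiquet and Rigaill bounded the bias of the unnormalised Adjusted Rand Index ($ARI$) by $8/n$, where $n$ is the number of individuals. They removed this bias with a new index, the $MARI$, which counts triplets as well as pairs. We ask how far the bias can be reduced with the classical summaries of a contingency table. Bias is taken in the worst case over all distributions, with any number of clusters. We show that the bias of the $ARI$ is asymptotic to $27/(64n)$. Subtracting from the Rand index the best possible function of the cluster sizes gives $8/(27n)$. The best bounded pair-counting index gives $(\sqrt2-1)/(2n)$. Both optima are reached asymptotically by explicit indices, and the lower bounds assume no smoothness. More generally, no bounded function of the Rand index and all the cluster sizes has bias $o(1/n)$. For the usual normalised index, with effective numbers of clusters between $2$ and a fixed $\nu>10$, the least bias of such a function is of order $\sqrt\nu/n$ as $n\to\infty$.

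**Keywords:** Clustering · Rand Index · Pair-counting indices · Multinomial distribution · Minimax bias

## 1 Introduction

Two clusterings of the same individuals are often compared by sorting the pairs of individuals into four types: together in both clusterings, in the first only, in the second only, or in neither. A function of these four counts is called a *pair-counting index*. The family contains the Rand index (Rand, 1971), the $ARI$ (Hubert and Arabie, 1985) and the Jaccard and Fowlkes–Mallows indices. Gösgens et al. (2021) list 27 of its members.

Such an index is usually corrected by subtracting the value expected by chance. The corrections of Morey and Agresti (1984), Hubert and Arabie (1985) and Gates and Ahn (2017) come from different models, but all can be computed from the cluster sizes. The theory of these corrections (Albatineh et al., 2006; Gösgens et al., 2021; Lippitt et al., 2026) studies their expectation under a null model, in which the clusterings are unrelated.

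Sundqvist et al. (2023) considered dependent clusterings, and treated the adjustment as the estimation of a parameter of a multinomial distribution. They proved that the $ARI$ is then biased, by at most $8/n$, and constructed the unbiased $MARI$. Their formula contains the sum $\sum_{k\ell}n_{k.}n_{k\ell}n_{.\ell}$, which comes from counting triplets and appears in none of the indices above.

It is not obvious that a new statistic is needed. The $ARI$ is Cohen's kappa applied to pairs (Warrens, 2008). For the ordinary kappa, the observed agreement and the marginals do suffice to estimate chance agreement without bias (Martín Andrés and Álvarez Hernández, 2025). Moreover, an index may depend on $n$ and may oscillate arbitrarily as a function of the counts, so a Taylor expansion cannot rule out a better formula. We know of no earlier lower bound, for dependent clusterings, on the bias of a whole class of such indices.

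<center>§</center>

We show that a new statistic is needed, and we measure the cost of doing without one. Bias is the worst case over all multinomial distributions, and "bounded" means bounded uniformly in $n$.

1. We compute the bias of the $ARI$ exactly for every $n$. It is at most $1/(2n)$ and asymptotic to $27/(64n)$ (Proposition 1).
2. Among all corrections that subtract a function of the cluster sizes, bounded or not, the least bias is asymptotic to $8/(27n)$ (Theorem 1).
3. Among all bounded pair-counting indices, the least bias is asymptotic to $(\sqrt2-1)/(2n)$ (Theorem 2). This is our main result.
4. A bounded function of the Rand index and of all the cluster sizes still has a bias of at least $(2/27-o(1))/n$. For the normalised index, with effective numbers of clusters between $2$ and a fixed $\nu>10$, this bound is multiplied by $\sqrt\nu$, which is the right order (Theorems 3 and 4).

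Viewing bias as an approximation error is familiar from entropy estimation (Paninski, 2003). Our proofs also borrow two standard devices: the comparison of two mixtures (Tsybakov, 2009, Chapter 2), and integration by parts against a smooth prior, as in the van Trees inequality (Gill and Levit, 1995).

## 2 Statistical Model

### 2.1 Parameters, indices and worst-case bias

The labels $(C^1_i,C^2_i)$ of $n\ge2$ individuals are independent, with $\mathbb P(C^1_i=k,C^2_i=\ell)=\pi_{k\ell}$. The table $\boldsymbol\pi$ has any finite size $K\times L$, and its marginals are $\pi_{k.}$ and $\pi_{.\ell}$. The observed counts are $n_{k\ell}$, $n_{k.}$ and $n_{.\ell}$. Put

$$
\theta=\sum_{k\ell}\pi_{k\ell}^2,\qquad a=\sum_k\pi_{k.}^2,\qquad b=\sum_\ell\pi_{.\ell}^2,\qquad \tau=\sum_{k\ell}\pi_{k\ell}\pi_{k.}\pi_{.\ell}.
$$

The parameter estimated by the $MARI$ is

$$\delta=\theta-ab .$$

For a cell $(k,\ell)$ drawn from $\boldsymbol\pi$, let $U=\pi_{k.}$, $V=\pi_{.\ell}$ and $W=\pi_{k\ell}$. Then

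$$
\mathbb EU=a,\quad \mathbb EV=b,\quad \mathbb EW=\theta,\quad \mathbb E(UV)=\tau. \tag{1}
$$

Let $\hat a$, $\hat b$ and $\hat\theta$ be the proportions of the $\binom n2$ pairs that are together in $C^1$, in $C^2$ and in both. They are unbiased for $a$, $b$ and $\theta$. The statistic $\hat\theta$ is the $MRI$ of Sundqvist et al., and the Rand index is $1+2\hat\theta-\hat a-\hat b$. For a given $n$, a pair-counting index is a function of $(\hat\theta,\hat a,\hat b)$. Until Section 5.2 we use the unnormalised index

$$ARI=\hat\theta-\hat a\hat b .$$

This is half of the quantity so named by Sundqvist et al., and it is the scale on which they prove the bound $8/n$.

An *index* $I$ is a real function of the two observed partitions. It ignores the names of the clusters and may depend on $n$. Its worst-case bias is

$$
B_n(I)=\sup_{\boldsymbol\pi}\,|\mathbb E I-\delta| .
$$

Unless stated otherwise, $O(\cdot)$ terms are uniform in $\boldsymbol\pi$.

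**Dust.** Our examples use a special label $*$, called dust. An individual with this label forms a cluster of its own. Dust is only a shorthand for a limit of finite tables. Replace $*$ by a label drawn uniformly from $N$ new ones, and let $N\to\infty$ with $n$ fixed. The law of the two partitions converges, and $\theta,a,b$ converge to the corresponding sums over ordinary labels. An index takes finitely many values, so a bound on its bias passes to the limit.

### 2.2 The exact worst-case bias of Hubert and Arabie's ARI

By splitting pairs of pairs according to their overlap, Sundqvist et al. (2023) computed $\mathbb E(\hat a\hat b)$. Their formula reads

$$
\delta-\mathbb E(ARI)=\mathrm{Cov}(\hat a,\hat b)=\frac{2(\theta-ab)+4(n-2)(\tau-ab)}{n(n-1)}=\frac{4(\tau-ab)}n+O(n^{-2}). \tag{2}
$$

Consider a single clustering with probabilities $p=(p_k)$. Put $x=\sum p_k^2$ and $\gamma(p)=\sum p_k^3-x^2$, and let $\hat x$ be the proportion of pairs that are together. Applying (2) to two copies of this clustering gives

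$$
\mathbb V(\hat x)=\frac{2(x-x^2)+4(n-2)\gamma(p)}{n(n-1)},\qquad \gamma(p)\le x^{3/2}-x^2 . \tag{3}
$$

The inequality follows from $p_k\le\sqrt x$. Hoeffding's (1963) inequality for U-statistics states that $\mathbb P(|\hat x-x|\ge t)\le2e^{-2\lfloor n/2\rfloor t^2}$. Hence

$$
\mathbb E|\hat x-x|^3=O(n^{-3/2}). \tag{4}
$$

Both (3) and (4) apply to each of $\hat a$, $\hat b$ and $\hat\theta$.

**Proposition 1.** *For every $n\ge2$,*

$$
B_n(ARI)=\max_{0\le g\le1}\frac{2(g^2-g^4)+4(n-2)(g^3-g^4)}{n(n-1)}\le\frac1{2n},
$$

*and $nB_n(ARI)\to27/64$.*

*Proof.* We have $|\mathrm{Cov}(\hat a,\hat b)|\le\max\{\mathbb V(\hat a),\mathbb V(\hat b)\}$. By (3), this is at most the displayed maximum. Equality holds for two identical clusterings made of dust and one cluster whose mass is the maximising $g$. The other claims follow from $\max(g^2-g^4)=1/4$ and $\max(g^3-g^4)=27/256$. ∎

**Remark.** In the scenarios of Sundqvist et al., the bias was typically below $10^{-2}$ for $n>64$. Proposition 1 shows that this holds for every distribution once $n>50$.

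## 3 Corrections computed from the cluster sizes

Let $\mathcal S_n$ be the set of indices $\hat\theta-h$, where $h$ is any real function of the two lists of cluster sizes. Up to a factor $2$, these are the indices obtained by subtracting such a function from the Rand index.

### 3.1 What the marginals say about the triplets

By (2), correcting the $ARI$ amounts to estimating $\tau$. Let $Q_1$ and $Q_2$ be the quantile functions of $U$ and $V$. The quantity $\tau^+=\int_0^1Q_1Q_2$ depends only on the marginals.

**Lemma 1.** *For every table, $0\le\tau^+-\tau\le4/27$.*

*Proof.* The Hoeffding–Fréchet rearrangement bounds give

$$\int_0^1Q_1(s)Q_2(1-s)\,ds\le\mathbb E(UV)\le\tau^+ .$$

The two ends differ by $\int_0^{1/2}\Delta_1\Delta_2$, where $\Delta_j(s)=Q_j(1-s)-Q_j(s)$. By the Cauchy–Schwarz inequality and symmetry, it suffices to show that $\int_0^{1/2}\Delta_1^2\le4/27$.

Let $x=\max_k\pi_{k.}$, so that $0\le\Delta_1\le x$ on $(0,1/2)$. If $x\le1/2$, the integral is at most $1/8<4/27$. If $x>1/2$, then $U=x$ with probability $x$, so $\Delta_1$ vanishes on $(1-x,1/2)$. The integral is then at most $x^2(1-x)\le4/27$. ∎

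### 3.2 The best correction

**Theorem 1.** $\displaystyle\lim_{n\to\infty}\,n\inf_{I\in\mathcal S_n}B_n(I)=\frac8{27}$.

*Proof. Upper bound.* Let $\hat u_i$ and $\hat v_i$ be the relative sizes of the clusters of individual $i$ in $C^1$ and $C^2$. Sort each list and put $\hat\tau^+=n^{-1}\sum_i\hat u_{(i)}\hat v_{(i)}$. This is a function of the cluster sizes. It equals $\int\hat Q_1\hat Q_2$, where $\hat Q_1,\hat Q_2$ are the quantile functions of the two lists.

Compare $(\hat u_i)$ with the independent copies $U_i=\pi_{C^1_i.}$ of $U$. We have

$$\mathbb E\max_i|\hat u_i-U_i|\le\Big(\sum_k\mathbb V(n_{k.}/n)\Big)^{1/2}\le n^{-1/2}.$$

The $L^1$ distance between two quantile functions equals that between the distribution functions. So the empirical quantile function of $(U_i)$ is at expected $L^1$ distance at most $n^{-1/2}/2$ from $Q_1$. Thus $\mathbb E\|\hat Q_j-Q_j\|_1=O(n^{-1/2})$ and $\mathbb E\hat\tau^+=\tau^++O(n^{-1/2})$. By (2), the index

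$$
ARI+\frac4n\Big(\hat\tau^+-\hat a\hat b-\frac2{27}\Big)\in\mathcal S_n \tag{5}
$$

has bias $\frac4n(\tau^+-\tau-\frac2{27})+O(n^{-3/2})$. Lemma 1 gives the upper bound.

*Lower bound.* Let $I=\hat\theta-h\in\mathcal S_n$. Consider the table

$$
\begin{array}{c|cc}
 &1&*\\\hline
1&z&x-z\\
*&y-z&1-x-y+z
\end{array}
$$

on the open set $\Omega$ where its four entries are positive. The cluster sizes are determined by $(n_{1.},n_{.1})$, and $ab=x^2y^2$. Put $H(x,y,z)=\mathbb Eh$ and $e=H-x^2y^2$. Since $\hat\theta$ is unbiased, $|e|\le B_n(I)$ on $\Omega$.

We claim that, whatever $h$ is, $\mathcal DH=0$ for the operator

$$
\mathcal D=(n-1)\partial_z-\partial_x\partial_y-(x\partial_x+y\partial_y+z\partial_z)\partial_z .
$$

The functions $(1+s)^{n_{1.}}(1+t)^{n_{.1}}$ span all functions of $(n_{1.},n_{.1})$, so it suffices to treat them. For these, $H=\Lambda^n$ with $\Lambda=1+sx+ty+stz$, and

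$$
\mathcal DH=n(n-1)\,st\,\Lambda^{n-2}\,\big[\Lambda-1-(\Lambda-1)\big]=0 .
$$

It follows that $\mathcal De=4xy$. Multiply by $\varphi\in C_c^\infty(\Omega)$ and integrate by parts:

$$
\int4xy\,\varphi\le B_n(I)\big[(n-1)\|\partial_z\varphi\|_1+C_\varphi\big],
$$

where $C_\varphi$ depends on neither $n$ nor $h$.

Take $\varphi=\psi(x,y)\chi(z)$. Here $\chi$ rises monotonically from $0$ to $1$ and falls back to $0$, inside a compact subset of $(1/3,2/3)$. The function $\psi$ is a probability density supported close enough to $(2/3,2/3)$ for $\varphi$ to be supported in $\Omega$. Then $\|\partial_z\varphi\|_1=2$, while the left-hand side can be made arbitrarily close to $\frac{16}9\cdot\frac13$. Hence $\liminf n\inf_{\mathcal S_n}B_n\ge8/27$. ∎

## 4 Pair-counting indices

Fix $M\ge1$. Let $\mathcal P_n$ be the set of all functions of $(\hat\theta,\hat a,\hat b)$ with values in $[-M,M]$. Write

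$$c_*=\frac{\sqrt2-1}4 .$$

### 4.1 What the pairs say about the triplets

**Lemma 2.** *For every table, $0\le\sqrt{ab\theta}-\tau\le c_*$.*

*Proof.* The first inequality is the Cauchy–Schwarz inequality for the arrays $(\pi_{k\ell})$ and $(\pi_{k.}\pi_{.\ell})$. For the second, recall that $\theta\le\min(a,b)$.

*Case $\theta\ge1/2$.* Draw three individuals. Let $A_1$, $A_2$ and $A_{12}$ count their pairs that are together in $C^1$, in $C^2$ and in both. Then

$$(A_1-1)(A_2-1)+2\ge2A_{12}.$$

Indeed, if $A_1=3$ then $A_{12}=A_2$ and equality holds, and likewise if $A_2=3$. Otherwise all three counts are at most $1$, and the inequality is clear.

The quantity $A_1A_2-A_{12}$ is a sum over the six ordered choices of two distinct pairs, and has mean $6\tau$. Taking expectations therefore gives $\tau\ge(3s-1)/2$, where $s=(a+b+\theta)/3\in[1/2,1]$. By the arithmetic–geometric mean inequality,

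$$\sqrt{ab\theta}-\tau\le s^{3/2}-(3s-1)/2 .$$

The right-hand side decreases on $[1/2,1]$ and equals $c_*$ at $s=1/2$.

*Case $\theta\le1/2$.* Put $\alpha=\sqrt a$, $\beta=\sqrt b$ and $x=\alpha\beta$. We have $U\le\alpha$, $V\le\beta$ and $W\le\min(U,V)$. We claim that these constraints imply

$$
UV\ge2xW+x^2\Big(\frac{U-W}\alpha+\frac{V-W}\beta-1\Big). \tag{6}
$$

The coefficient of $W$ on the right is $x(2-\alpha-\beta)\ge0$. So we may assume that $W=\min(U,V)$ and, by symmetry, that $W=V\le U$. The left side minus the right side is then affine in $U\in[V,\alpha]$. It equals $(V-x)^2$ at $U=V$ and $V(\alpha-x)^2/\alpha$ at $U=\alpha$. This proves (6).

Put $g=\sqrt x$ and $r=\sqrt\theta$, so that $r\le g\le 1$. Taking expectations in (6), and using (1) and $\alpha+\beta\ge2g$, we get

$$
\tau\ge2x\theta+x^2\big[(\alpha+\beta)(1-\theta/x)-1\big]\ge2g^2r^2+2g^3(g^2-r^2)-g^4 .
$$

Consequently

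$$
\sqrt{ab\theta}-\tau\le F(g,r):=g^2\big[r-2(1-g)r^2+g^2-2g^3\big].
$$

The function $F$ is nondecreasing in $r\in[0,g]$, because $4(1-g)g\le1$. Let $g_0=1/\sqrt2$.

If $g\le g_0$, then $F(g,r)\le F(g,g)=g^3-g^4\le g_0^3-g_0^4=c_*$.

If $g\ge g_0$, then $r\le g_0$ gives $F(g,r)\le F(g,g_0)$. Moreover

$$
\frac{d}{dg}F(g,g_0)=g\,\big[\sqrt2-2+3g+4g^2-10g^3\big].
$$

The bracket vanishes at $g_0$ and decreases on $[g_0,1]$. Hence $F(g,g_0)\le F(g_0,g_0)=c_*$. ∎

Both ends of Lemma 2 are reached with $\theta=a=b=1/2$, by taking $C^1=C^2$ with one of the following distributions:

$$
p'=\big(\tfrac12,\tfrac12\big),\quad\gamma(p')=0;\qquad\qquad p''=\big(\tfrac1{\sqrt2},\ \text{dust}\big),\quad\gamma(p'')=c_* . \tag{7}
$$

### 4.2 Small random clusters: preparing the lower bound

The two distributions in (7) do not give a lower bound by themselves. Under $p'$ the number of pairs that are together has the form $\binom j2+\binom{n-j}2$, and under $p''$ it has the form $\binom j2$. An irregular index could use this to tell them apart. We prevent this by adding random small clusters of vanishing total mass, which smooth every bounded index.

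Let $d=\lceil\log_2(2n^2)\rceil$, and let $N$ be uniform on the $d+2$ values $1,2,4,\dots,2^d,\infty$. A *random block* consists of $N$ equally likely clusters, where $N=\infty$ means dust.

**Lemma 3.** *Place $m$ individuals in a random block, with $2\le m\le n$, and let $S$ be the number of pairs that are together. There is an absolute constant $c>0$ such that*

$$
|\mathbb Ee^{i\xi S}|^2\le1-\frac c{(d+2)^2}\qquad\text{whenever }\ \binom m2^{-1}\le|\xi|\le\pi .
$$

*Proof.* Take $\xi>0$. Since $1\le\xi\binom m2\le2^d$, there is $j\in\{0,\dots,d\}$ such that $z=\xi\binom m22^{-j}\in[1/2,1]$. Let $Z$ have the law of $\xi S$ given $N=2^j$.

With equally likely clusters, the indicators of the $\binom m2$ pairs are pairwise independent. Hence $\mathbb EZ=z$ and $\mathbb V(Z)\le\xi z$, so that $\mathbb EZ^2\le(\pi+1)z$. It follows that

$$
\mathbb E\big[(Z-0.1)(6-Z)\big]\ge(5.1-\pi)z-0.6>1/3 .
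$$

Since $[0.1,6]\subset(0,2\pi)$, there is $c>0$ with $1-\cos t\ge3c\,(t-0.1)(6-t)$ for all real $t$. Thus $\mathbb E(1-\cos Z)\ge c$.

Let $(N',S')$ be an independent copy of $(N,S)$. Then

$$1-|\mathbb Ee^{i\xi S}|^2=\mathbb E\big[1-\cos\xi(S-S')\big].$$

Restrict this expectation to the event $\{N=2^j,N'=\infty\}$. It has probability $(d+2)^{-2}$, and $S'=0$ on it. ∎

### 4.3 The best pair-counting index

**Theorem 2.** *For every fixed $M\ge1$,*

$$\lim_{n\to\infty}\,n\inf_{I\in\mathcal P_n}B_n(I)=\frac{\sqrt2-1}2 .$$

*The limit is attained by the index*

$$
ARI+\frac4n\Big(\sqrt{\hat a\hat b\hat\theta}-\hat a\hat b-\frac{\sqrt2-1}8\Big). \tag{8}
$$

*Proof. Upper bound.* The $ARI$ is an empirical covariance of two indicators, so $|ARI|\le1/4$. Hence (8) belongs to $\mathcal P_n$ for $n\ge6$. By (3), $\mathbb V(\hat x)\le4x/n$, and therefore

$$\mathbb E|\sqrt{\hat x}-\sqrt x|\le\mathbb E|\hat x-x|/\sqrt x\le2/\sqrt n .$$

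Apply this to $\hat a$, $\hat b$ and $\hat\theta$, and use (2). The bias of (8) is

$$\frac4n\Big(\sqrt{ab\theta}-\tau-\frac{c_*}2\Big)+O(n^{-3/2}).$$

By Lemma 2, its absolute value is at most $2c_*/n+O(n^{-3/2})$.

*Lower bound.* Let $n$ be large and $I\in\mathcal P_n$. Since $2c_*<1$, we may assume that $B_n(I)\le1/n$. We use only tables with $C^1=C^2$. On these, $I=f(T)$, where $T\in\{0,\dots,\binom n2\}$ counts the pairs that are together and $|f|\le M$. Set $f=0$ at all integers that are not possible values of $T$.

The notation $\tilde O$ hides fixed powers of $\log n$ and constants depending only on $M$.

*Step 1: a random table.* Put

$$J=\lceil(\log n)^4\rceil,\qquad\kappa=(\log n)^{-5},\qquad\eta=J\kappa\to0 .$$

Let $p$ be any distribution, possibly with dust, and let $x=\sum p_k^2$. Give mass $1-\eta$ to a main part distributed as $p$. Give mass $\kappa$ to each of $J$ independent random blocks, with $N_1,\dots,N_J$ clusters. All these parts use different labels.

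The resulting table has $\delta=a-a^2$, with $a=(1-\eta)^2x+\kappa^2\sum_j1/N_j$. The average of $\delta$ over the $N_j$ is thus a quadratic polynomial $\Psi(x)$, with $\Psi''=-2(1-\eta)^4$. Write $\mathbb E_p$ for the expectation over both the $N_j$ and the sample. Then

$$
|\mathbb E_pf(T)-\Psi(x)|\le B_n(I). \tag{9}
$$

Let $\mathbf m=(m_1,\dots,m_J)$ be the numbers of individuals in the blocks, and let $n'=n-\sum m_j$. The vector $\mathbf m$ is independent of the $N_j$, and its law does not depend on $p$. Call it *good* if every $m_j$ lies in $[n\kappa/2,2n\kappa]$. By Chernoff's bound, this fails with probability at most $2Je^{-n\kappa/8}$. If $\mathbf m$ is good, then $n'\ge n/2$.

Given $\mathbf m$, we have

$$T=\binom{n'}2\hat x+S .$$

Here $\hat x$ is computed from $n'$ draws from $p$. The variable $S$ is independent of $\hat x$, and is the sum of $J$ independent variables of the kind studied in Lemma 3.

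*Step 2: the blocks smooth the index.* Fix a good $\mathbf m$. For $t\in\mathbb Z$, put $g(t)=\mathbb E[f(t+S)\mid\mathbf m]$. This function does not depend on $p$, has finite support and satisfies $|g|\le M$. Its Fourier transform is

$$\mathcal Fg(\xi)=\sum_tg(t)e^{-i\xi t}=\mathcal Ff(\xi)\,\mathbb E[e^{i\xi S}\mid\mathbf m].$$

Let $\xi_0=16/(n\kappa)^2$, so that $\xi_0\ge\binom{m_j}2^{-1}$ for all $j$. For $\xi_0\le|\xi|\le\pi$, Lemma 3 gives

$$
|\mathcal Fg(\xi)|\le Mn^2\Big(1-\frac c{(d+2)^2}\Big)^{J/2}=O(n^{-2}), \tag{10}
$$

because $J/d^2$ is of order $(\log n)^2$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Let $k(u)=\frac1{2\pi}\int\chi(\omega)e^{i\omega u}d\omega$. For real $t$, define

$$
\tilde g(t)=\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\xi/\xi_0)\,\mathcal Fg(\xi)\,e^{i\xi t}d\xi=\sum_{s\in\mathbb Z}g(s)\,\xi_0\,k\big(\xi_0(t-s)\big).
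$$

The first expression, Fourier inversion and (10) give $\tilde g=g+O(n^{-2})$ on $\mathbb Z$. The second gives $\|\tilde g^{(j)}\|_\infty\le C_jM\xi_0^j$, because $k$ and its derivatives decay rapidly.

Put $G_{\mathbf m}(u)=\tilde g\big(\binom{n'}2u\big)$. Since $\xi_0\binom{n'}2\le8/\kappa^2$, the function $G_{\mathbf m}$ and its first three derivatives are $\tilde O(1)$, uniformly on $\mathbb R$.

*Step 3: an expansion valid for every $p$.* For good $\mathbf m$, Taylor's formula with (3) and (4) yields

$$
\mathbb E_p[f(T)\mid\mathbf m]=G_{\mathbf m}(x)+\frac{2\gamma(p)}{n'}G_{\mathbf m}''(x)+\tilde O(n^{-3/2}).
$$

Let $G(u)=\mathbb E[G_{\mathbf m}(u)\mathbf 1_{\mathbf m\text{ good}}]$. This function does not depend on $p$, and its first three derivatives are $\tilde O(1)$. Since $\mathbb E|n'-(1-\eta)n|\le\sqrt n$, averaging over $\mathbf m$ and using (9) gives

$$
\Big|G(x)-\Psi(x)+\frac{2\gamma(p)}{(1-\eta)n}G''(x)\Big|\le B_n(I)+\tilde O(n^{-3/2}), \tag{11}
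$$

uniformly in $p$.

*Step 4: the curvature of $G$ is forced.* Every $x\in[0,1]$ is obtained from some $p$, namely one cluster of mass $\sqrt x$ and dust. So (11) gives $G-\Psi=\tilde O(1/n)$ on $[0,1]$. Taking a second difference of step $t=n^{-1/3}$ at $1/2$, we get

$$
|G''(\tfrac12)-\Psi''|\le4t^{-2}\sup_{[0,1]}|G-\Psi|+t\,\|G'''\|_\infty=\tilde O(n^{-1/3}).
$$

Hence $G''(1/2)=-2+o(1)$.

Now apply (11) to the distributions $p'$ and $p''$ of (7). Both have $x=1/2$, so subtraction gives

$$
\frac{2c_*}{(1-\eta)n}\,|G''(\tfrac12)|\le2B_n(I)+\tilde O(n^{-3/2}).
$$

Therefore $nB_n(I)\ge2c_*-o(1)$, uniformly over $I\in\mathcal P_n$. ∎

**Remark.** The lower bounds apply in particular to indices with mean zero under independence. We do not impose this property, and the optimal indices (5) and (8) do not have it exactly.

## 5 Using the Rand index and the cluster sizes together

Fix $M\ge1$. Let $\mathcal R_n$ be the set of all functions of $\hat\theta$ and the two lists of cluster sizes, with values in $[-M,M]$. It contains $\mathcal P_n$ and the members of $\mathcal S_n$ bounded by $M$. The cluster sizes could reveal the random blocks of Section 4, so we need a different example.

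### 5.1 Two scenarios with the same marginals and the same Rand index

Let $w=(x_1,x_2,y)$ belong to $\Omega=\{0<y<\min(x_1,x_2),\ x_1+x_2<1\}$. The first clustering has two clusters, of masses $x_1$ and $x_2$, and dust. The second has one cluster, of mass $y$, and dust. In Scenario $j$, this last cluster lies inside cluster $j$ of $C^1$:

$$
\text{Scenario 1: }\ \begin{array}{c|cc}&1&*\\\hline1&y&x_1-y\\2&0&x_2\\ *&0&1-x_1-x_2\end{array}
\qquad
\text{Scenario 2: }\ \begin{array}{c|cc}&1&*\\\hline1&0&x_1\\2&y&x_2-y\\ *&0&1-x_1-x_2\end{array}
$$

In both scenarios, $a=x_1^2+x_2^2$ and $\theta=b=y^2$.

**Lemma 4.** *Let $\Omega'\subset\Omega$ be open, and let $\Gamma(a,b)$ be smooth on $(0,1)^2$. Suppose that $I_n\in\mathcal R_n$ satisfies $|\mathbb EI_n-\Gamma(a,b)|\le\varepsilon_n$ in both scenarios, for all $w\in\Omega'$. Then, at every point of $\Omega'$,*

$$
\liminf_{n\to\infty}n\varepsilon_n\ge2y^2\,|x_1-x_2|\,|\partial_a\partial_b\Gamma| .
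$$

*Proof.* Let $R=(n_{1.},n_{2.},n_{.1})$. In both scenarios, $R$ determines the cluster sizes and $\hat\theta=\binom{n_{.1}}2/\binom n2$. So $I_n=h(R)$ with the same function $h$, and $|h|\le M$. Let $P_j^w$ be the law of $R$ in Scenario $j$, and put $H_j(w)=\sum_rh(r)P_j^w(r)$.

Fix $\varphi\in C_c^\infty(\Omega')$. Suppose that $r\in\{0,\dots,n\}^3$ is a possible value of $R$ in Scenario $j$. It then determines the counts of the four nonzero cells. The map from $w$ to the three nonzero probabilities of rows 1 and 2 is linear, with determinant $\pm1$. The Dirichlet integral therefore gives

$$
\int\varphi(w)P_j^w(r)\,dw=\frac{n!}{(n+3)!}\,\mathbb E\varphi(D).
$$

Here $D$ is the value of $w$ when the four probabilities follow the Dirichlet law whose parameters are the counts plus one.

The mean of $D$ is $(r+e_j)/(n+4)$, with $e_1=(2,1,1)$ and $e_2=(1,2,1)$. Its covariance matrix is $\Sigma_j(r/n)/n+O(n^{-2})$, where $\Sigma_j(w)$ is the covariance matrix of $R$ for one individual. Also $\mathbb E\|D-r/n\|^3=O(n^{-3/2})$. Taylor's formula gives, uniformly in $r$,

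$$
\frac{(n+3)!}{n!}\int\varphi\,P_j^w(r)\,dw=\Big[\varphi+\frac{(e_j-4w)\cdot\nabla\varphi}n+\frac{\mathrm{tr}(\Sigma_j\nabla^2\varphi)}{2n}\Big]_{w=r/n}+O_\varphi(n^{-3/2}). \tag{12}
$$

This also holds when $r$ is not a possible value. In that case $r/n\notin\Omega$, and both the integral and the bracket vanish.

The matrix $\Sigma_1-\Sigma_2$ has entries $y$ in positions $(1,3)$ and $(3,1)$, entries $-y$ in positions $(2,3)$ and $(3,2)$, and zeros elsewhere. Write $\partial=\partial_{x_1}-\partial_{x_2}$. The brackets in (12) for $j=1$ and $j=2$ then differ by $\psi(r/n)/n$, where

$$\psi=\partial\varphi+y\,\partial\partial_y\varphi=\partial\partial_y(y\varphi).$$

Applying (12) to $\psi$ as well, we obtain

$$
n\int\varphi\,\big(P_1^w(r)-P_2^w(r)\big)\,dw=\int\psi\,P_1^w(r)\,dw+O_\varphi(n^{-7/2}).
$$

Multiply by $h(r)$ and sum over the at most $(n+1)^3$ values of $r$:

$$
n\int\varphi\,(H_1-H_2)=\int\psi H_1+O_\varphi(Mn^{-1/2}).
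$$

On $\Omega'$, both $H_j$ are within $\varepsilon_n$ of $\Phi(w)=\Gamma(x_1^2+x_2^2,y^2)$. Integrating by parts, we get

$$
\varepsilon_n\big(2n\|\varphi\|_1+\|\psi\|_1\big)\ge\Big|\int\psi\,\Phi\Big|-o(1)=\Big|\int\varphi\;y\,\partial\partial_y\Phi\Big|-o(1).
$$

Finally, $y\,\partial\partial_y\Phi=4y^2(x_1-x_2)\,\partial_a\partial_b\Gamma$. Let $n\to\infty$, and then let $\varphi$ be a probability density concentrating at the chosen point. ∎

**Theorem 3.** *For every fixed $M\ge1$, as $n\to\infty$,*

$$
\frac2{27}-o(1)\le n\inf_{I\in\mathcal R_n}B_n(I)\le\frac{\sqrt2-1}2+o(1).
$$

*Proof.* The upper bound follows from Theorem 2. For the lower bound, apply Lemma 4 with $\Gamma=b(1-a)$, and let $w$ tend to $(2/3,1/3,1/3)$. ∎

### 5.2 The normalised index

In applications the $ARI$ is normalised to have maximum $1$. Its population value is then

$$
\rho(\theta,a,b)=\frac{2(\theta-ab)}{a+b-2ab}.
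$$

The usual estimate is $\hat\rho=\rho(\hat\theta,\hat a,\hat b)\in[-1,1]$, which we set to $1$ when the denominator vanishes.

The quantities $1/a$ and $1/b$ are the effective numbers of clusters. They equal $K$ and $L$ for balanced clusterings. Let $B_n^\nu(I)$ be the supremum of $|\mathbb EI-\rho|$ over the tables for which $1/a$ and $1/b$ both lie in $(2,\nu)$.

**Theorem 4.** *There is an absolute constant $C$ such that, for every fixed $\nu>10$ and $M\ge1$, as $n\to\infty$,*

$$
\frac2{27}\sqrt\nu-o(1)\le n\inf_{I\in\mathcal R_n}B_n^\nu(I)\le nB_n^\nu(\hat\rho)\le C\sqrt\nu+o(1).
$$

*Proof.* The constraints on $a$ and $b$ are strict, so tables with dust are still limits of admissible tables. In both scenarios, $\rho=\Gamma(a,b)$ with

$$
\Gamma=\frac{2b(1-a)}{a+b-2ab},\qquad\partial_b\Gamma=\frac{2a(1-a)}{(a+b-2ab)^2},\qquad\partial_a\partial_b\Gamma=\frac{2(b-a)}{(a+b-2ab)^3}.
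$$

Let $s=\nu^{-1/2}$. Since $\nu>10$, the point $(2s,s,s)$ is a limit of points of $\Omega$ with $a,b\in(1/\nu,1/2)$. At this point $a=5s^2$ and $b=s^2$. The bound of Lemma 4 therefore tends to a value of at least

$$2s^3\cdot\frac{8s^2}{(6s^2)^3}=\frac2{27s}.$$

This proves the first inequality. The second holds because $\hat\rho\in\mathcal R_n$.

For the third, $a,b\le1/2$ implies $a+b-2ab\ge(a+b)/2$. Also $|\theta-ab|\le a+b$. The second derivatives of $\rho$ at $(\theta,a,b)$ are thus $O((a+b)^{-2})$. By (3), the variances of $\hat\theta$, $\hat a$ and $\hat b$ are at most $4(a+b)^{3/2}/n+O(n^{-2})$.

Expand $\hat\rho$ to second order at $(\theta,a,b)$. The remainder is at most a constant depending on $\nu$ times the cube of the estimation error. For small errors this follows from smoothness, and for large errors from $|\hat\rho|\le1$. The linear term has mean zero, so (4) gives

$$|\mathbb E\hat\rho-\rho|\le\frac{C}{n\sqrt{a+b}}+O_\nu(n^{-3/2}).$$

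Since $a+b>1/\nu$, the result follows. ∎

## 6 Conclusion

The table collects the results for the unnormalised parameter $\delta$.

| Indices allowed | $n\times$ least worst-case bias, as $n\to\infty$ |
|---|---|
| The $ARI$ (earlier upper bound: $8$) | $27/64\approx0.422$ |
| $MRI$ minus any function of the cluster sizes | $8/27\approx0.296$ |
| Bounded pair-counting indices | $(\sqrt2-1)/2\approx0.207$ |
| Bounded functions of the Rand index and the cluster sizes | between $2/27$ and $(\sqrt2-1)/2$ |
| All indices (the $MARI$) | $0$ |

We draw three conclusions.

- The $MARI$ has to use more than the classical summaries. No bounded formula in the Rand index and the cluster sizes improves even the order of the worst-case bias of the $ARI$.
- Among bounded pair-counting indices, the $ARI$ is already within a factor of about $2.04$ of the asymptotic optimum.
- Normalisation increases the unavoidable bias of these formulas, in proportion to the square root of the effective number of clusters.

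These results concern bias, not mean squared error. The lower bounds use distributions with many very small clusters, and do not settle the case of fixed $K$ and $L$. We have not determined the exact constant in the fourth row of the table.
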